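# Monopoly Pricing with a Few Test Prices: The Worst-Case Value of Randomization and Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist who knows only that valuations lie in $[1,H]$ can guarantee a fraction $1/(1+\ln H)$ of the full-information revenue by price skimming. We study how this competitive ratio improves when she may first measure demand, without noise, at $N$ prices of her choice. The valuation distribution is otherwise arbitrary. We find the following: a) For fixed $N\ge1$ and $H\to\infty$, the tests multiply the ratio by $1$ if they are deterministic, even when adaptive, by $N$ if they are drawn at random in advance, and by $2^{N-1}$ if they are random and adaptive. b) Deterministic tests give no first-order gain until $N$ is of order $\ln H/\ln\ln H$. This corrects a result of Eren and Maglaras (2010). c) The exponential gain needs extremely wide price ranges. For every $N$ we determine the adaptive ratio up to a factor $e^{O(1+\log^* H)}$, in terms of iterated logarithms. For fixed $H$ and $\varepsilon\to0$, a ratio of $1-\varepsilon$ takes asymptotically $\ln H/\varepsilon$, $\ln H/(2\varepsilon)$ and $\ln H/(4\varepsilon)$ tests in the three settings.

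## 1 Introduction

A firm launching a product often tries a few prices before it commits to a pricing plan. Much is known about how to price once such data are in hand. This paper studies an earlier decision: where the tests should be placed, and what they are guaranteed to be worth before their results are seen.

Consider a seller who knows only that the willingness-to-pay (WtP) of her customers lies in $[1,H]$. She may test $N$ prices, and each test reveals the fraction of customers who buy at that price. She is judged by the competitive ratio, which is the worst case, over all WtP distributions, of her expected revenue divided by that of a fully informed seller. Without tests the optimal ratio is $1/(1+L)$, where $L=\ln H$, and price skimming attains it (Eren and Maglaras (2010); see also Bergemann and Schlag (2008) and Ball and Queyranne (2009)). By what factor do $N$ tests improve on skimming? Should the test prices be random? Should each depend on the results of the earlier ones?

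Eren and Maglaras (2010, Section 4) take up the deterministic version of this problem. They argue that the worst case is again a market in which all customers share one valuation. It would follow that a single test at the geometric mean of the range nearly doubles the ratio when $H$ is large. They leave the choice of several prices to numerical methods. We show that the worst case is different, and that the doubling does not occur.

Allouah et al. (2023) and Bahamou et al. (2024) compute the best ratio for *given* conversion rates, and the latter use this to choose a further test numerically. The closest work on design is Chen et al. (2018), which treats general auctions. For one buyer, they show that a geometric grid of $O(\varepsilon^{-1}\log H)$ exact queries loses only a factor $1+\varepsilon$. They also show that any constant ratio needs $\Omega(\log H)$ non-adaptive queries, even randomized ones, and they ask whether adaptive queries can do better. These bounds do not say what a few tests add to skimming, and they do not separate the different kinds of design. Paes Leme et al. (2023) and Tang et al. (2026) count individual purchase decisions, so the main obstacle there is sampling noise.

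Our analytical contributions are as follows.

1. We bound the reciprocal of the deterministic ratio to within an additive $N+1$ whenever $(N+1)^{N+1}<H$ (Theorem 2.1).
2. For fixed $N\ge1$ and $H\to\infty$, we show that the deterministic, random non-adaptive and random adaptive ratios are asymptotically $1/L$, $N/L$ and $2^{N-1}/L$ (Theorem 3.1). This is the main result.
3. We determine the random adaptive ratio for all $N$ and $H$ up to a factor $e^{O(1+\log^*H)}$, where $\log^*$ counts the logarithms needed to bring a number down to $1$ or below (Theorem 4.1). We also find sharp constants for large budgets (Theorem 4.2). These results answer the adaptivity question of Chen et al. for one buyer and price queries.

Three observations explain the results. First, the hardest market to experiment in is one where all tested prices earn about the same revenue. If the tests are predictable, the adversary can arrange this and put a revenue peak between them.

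Second, demand is monotone, so a high peak must have a long shoulder at lower prices. A random test may land on that shoulder, and later tests can climb it. If the climbing steps have widely separated lengths, every test after the first doubles the guarantee.

Third, the first test is asymptotically worthless on its own, because the seller cannot tell whether the revenue she sees is high or low for that market. To prove that $2^{N-1}$ is optimal we construct a random market in which the best price tested so far is always, up to a negligible error, the most likely location of the peak.

Several of our tools are standard. These include the equal-revenue distribution, averaging over a random instance (Yao (1977)), and summing maximal likelihoods over outcomes (Shtarkov (1987)). Hiding a bump between sample points is the classical argument in Lipschitz optimization, where adaptivity and randomization improve the worst-case error by at most a constant factor (Sukharev (1971, 1972), Novak (1988)). Theorem 4.2(a) is a pricing counterpart of those results. Hajek (1987) studies a related sequential search for the maximum of a Gaussian sequence. To our knowledge, the law $2^{N-1}$, the market that proves it optimal, and the iterated logarithms of Theorem 4.1 are new.

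As a closing remark, the limit $2^{N-1}$ describes the structure of the problem and is not a forecast for ordinary price ranges. Theorem 4.1 shows that a gain exponential in $N$ requires $H$ to be a tower of exponentials whose height is proportional to $N$. For moderate $H$ the relevant results are Theorem 2.1, Proposition 3.1 and Theorem 4.2(a).

Section 2 gives the model and treats deterministic tests. Section 3 studies random tests, and Section 4 lets their number grow. Two lemmas are proved in the appendix.

## 2 Pricing with Deterministic Test Prices

### 2.1 Problem formulation

We work with logarithms of prices. A *market* is a distribution of the WtP $v$ on $[1,H]$, where $H>1$. Its demand and revenue functions are
$$D(x)=\mathbb P(v\ge e^x),\qquad R(x)=e^xD(x).$$
Let $x^*\in[0,L]$ maximize $R$, and let $\rho(x)=R(x)/R(x^*)$. Since $D$ is nonincreasing,
$$\rho(x^*-s)\ge e^{-s}\qquad\text{for all } s\ge0. \tag{1}$$

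A *test* at $x$ reveals $D(x)$. A policy makes at most $N$ tests and then selects a final log price $X$, which may be random. The law of $X$ can also be read as a skimming schedule. The competitive ratio of a class of policies is
$$\sup_{\text{policy}}\ \inf_{\text{market}}\ \mathbb E\,\rho(X).$$
The adversary knows the policy but not its random draws. We consider three classes, with the following ratios:

* $c_{\rm det}$: each test price is a deterministic function of the earlier results.
* $c_{\rm rand}$: all test prices are drawn at random before any result is seen.
* $c_{\rm adapt}$: test prices may be both random and adaptive.

It is convenient to allow log prices outside $[0,L]$. This changes nothing, since their demand is known and they earn no more than the log price $0$.

To prove an upper bound, we draw the market at random and bound the expected performance of every policy whose own random draws have been fixed. Two markets will recur. The *equal-revenue market* has $D(x)=e^{-x}$ on $[0,L]$. The *bump on* $(a,a+g]\subset[0,L]$ is the same market with $D$ raised to $e^{-a}$ on that interval. In the bump market, $\rho=e^{-g}$ on the rest of $[0,L]$.

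Revenue earned during the tests is not counted. This is the limit of a short learning period in Eren and Maglaras (2010). Our upper bounds remain true if that revenue is counted, because the time average of all prices charged is one admissible law for $X$. They also hold, up to a factor $e^\eta$, on a finite price grid with logarithmic mesh $\eta$. Indeed, rounding valuations down to the grid preserves demand at the grid prices and divides the optimal revenue by at most $e^\eta$.

We write $|E|$ for Lebesgue measure, and $f\sim g$ when $f/g\to1$.

### 2.2 Bounds on the optimal ratio

**Theorem 2.1** *Let $N\ge0$ and $n=N+1$.*

*(a) If $n^n<H$, then*
$$\frac1{L-n\ln n+n}\ \le\ c_{\rm det}\ \le\ \frac1{L-n\ln n}.$$

*(b) For every $H$ and every $g\in(0,L/n)$,*
$$e^{-L/n}\ \le\ c_{\rm det}\ \le\ e^{-g}+\frac{1-e^{-g}}{L/g-n}.$$

*Both lower bounds are achieved by testing a fixed geometric grid of prices.*

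**Proof:** *Lower bounds.* Put $x_i=iL/n$ and test $x_1,\dots,x_N$. Let $\bar R$ be the largest of $R(x_0),\dots,R(x_N)$. By (1), charging the corresponding price gives the lower bound in (b).

For (a), let $E$ be the set of points $x$ that lie in some $[x_i,x_{i+1}]$ and satisfy $R(x_i)e^{x-x_i}\ge n\bar R$. Such a point has $x-x_i\ge\ln n$, so $|E|\le L-n\ln n$. Let $c=1/(L-n\ln n+n)$. The seller charges the best of $x_0,\dots,x_N$ with probability $cn$, spreads density $c$ over $E$, and assigns any remaining probability arbitrarily.

Write $R(x^*)=n\bar Re^u$. If $u\le0$, the first component alone earns at least $c$. Suppose that $u>0$ and $x^*\in[x_i,x_{i+1}]$. Then $R(x_i)e^{x^*-x_i}\ge R(x^*)$, which implies $[x^*-u,x^*]\subset E$. By (1), the seller earns at least $ce^{-u}+c\int_0^ue^{-s}ds=c$.

*Upper bounds.* Run the policy on the equal-revenue market. Sort its tests, together with the endpoints, as $0=x_0\le x_1\le\dots\le x_n=L$. In every market that agrees with the equal-revenue market at these points, the policy makes the same tests and selects the same law for $X$.

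For (a), let $E=\bigcup_i(x_i+\ln n,\,x_{i+1})$, so that $|E|\ge L-n\ln n$. Start from the demand function that equals $e^{-x_{j+1}}$ on each $(x_j,x_{j+1}]$. For $z\in E\cap(x_i,x_{i+1})$, raise it to $e^{-x_i}$ on $(x_i,z]$. The resulting market agrees with all the tests and has optimal revenue $e^{z-x_i}$. Denote its normalized revenue by $\rho_z$. For $x\in(x_j,x_{j+1}]$,
$$\int_E\rho_z(x)\,dz\ \le\ \int_x^{x_{j+1}}e^{x-z}\,dz+e^{x-x_{j+1}}\cdot n\int_{\ln n}^\infty e^{-s}\,ds\ =\ 1 .$$
The first term covers the markets in which demand at $x$ was raised, and the second covers the others. At $x=0$ the integral is at most $n\int_{\ln n}^\infty e^{-s}ds=1$ as well. Drawing $z$ uniformly from $E$ proves (a).

For (b), the gap $(x_i,x_{i+1})$ contains at least $(x_{i+1}-x_i)/g-1$ disjoint cells of the form $(a,a+g]$. So at least $L/g-n$ disjoint cells are untested. Put a bump on one of them, chosen uniformly. The final price lies in that cell with probability at most $1/(L/g-n)$, and otherwise earns at most $e^{-g}$. □

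Part (a) says that $N$ deterministic tests are worth about as much as dividing $H$ by $n^n$. As $H\to\infty$, the theorem gives
$$c_{\rm det}\sim\frac1L\ \text{ if } N=o\Big(\frac{L}{\ln L}\Big),\qquad c_{\rm det}\sim\frac1{(1-a)L}\ \text{ if } N\sim \frac{aL}{\ln L},\ 0<a<1 .$$
If $N\sim aL/\ln L$ with $a>1$, then part (b), applied with $g=L/((1+\varepsilon)n)$ for arbitrarily small $\varepsilon$, gives $c_{\rm det}=L^{-1/a+o(1)}$.

For one test, a fine grid and a short learning period, Corollary 4.1 of Eren and Maglaras (2010) yields the ratio $1/(1+L/2)$. Theorem 2.1 gives $c_{\rm det}\le1/(L-\ln4)$, which is smaller once $H>16e^2\approx118$. The discrepancy comes from their Proposition 4.2, which states that the worst test result is a conversion rate of $0$ or $1$. Its proof varies the conversion rate while holding the second-period schedule fixed. However, the seller chooses that schedule after seeing the rate. An intermediate rate can be worse for her, because it leaves room for a peak on either side of the test.

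## 3 The Effect of Randomization

### 3.1 Simultaneous tests

The adversary of Section 2 needs to know where the tests are. A random shift of the grid removes this advantage. Let $\psi(\delta)=(1-e^{-\delta})/\delta$.

**Proposition 3.1** *For all $N\ge1$ and $H>1$, $\ \psi(L/N)\le c_{\rm rand}\le\psi(L/(N+1))$.*

**Proof:** Let $\delta=L/N$ and draw $U$ uniformly from $[0,\delta)$. Test $U,U+\delta,\dots,U+(N-1)\delta$, and charge the best of these points and $0$. The distance $V$ from $x^*$ down to the lattice $U+\delta\mathbb Z$ is uniform on $[0,\delta)$. If $x^*-V<0$, then $0$ is closer still. By (1), the policy earns at least $\mathbb Ee^{-V}=\psi(\delta)$.

Conversely, give all customers the valuation $e^z$, with $z$ uniform on $[0,L]$. Fixed tests reveal only which of $N+1$ gaps contains $z$. For a gap of length $d$ and any final price $x$, the integral of $e^{x-z}\mathbf 1\{x\le z\}$ over $z$ in the gap is at most $1-e^{-d}$. By concavity, the sum over the gaps is at most $(N+1)(1-e^{-L/(N+1)})$. Dividing by $L$ completes the proof. □

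### 3.2 Sequential tests

**Theorem 3.1** *Fix $N\ge1$. As $H\to\infty$,*
$$c_{\rm det}\sim\frac1{\ln H},\qquad c_{\rm rand}\sim\frac N{\ln H},\qquad c_{\rm adapt}\sim\frac{2^{N-1}}{\ln H}.$$

The first statement follows from Theorem 2.1, and the lower bound on $c_{\rm rand}$ from Proposition 3.1. The next two propositions supply the rest.

We begin with the seller. Fix $\varepsilon\in(0,1)$ and define
$$s_0=\ln(1/\varepsilon),\qquad w_j=2^Ne^{s_{j-1}}/\varepsilon,\qquad s_j=s_{j-1}+w_j\qquad(j=1,\dots,N-1).$$
Put $W=s_{N-1}$, which does not depend on $H$. The *climbing policy* is the following:

* Test a uniform point of $[-W,L]$ and call it the incumbent.
* For $j=N-1,\dots,1$, test the incumbent plus an independent uniform step from $[0,w_j]$. The point with the higher revenue becomes the incumbent.
* Charge the final incumbent.

The policy only compares revenues, so it does not need to know the market size.

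**Proposition 3.2** *In every market the climbing policy earns $\mathbb E\rho(X)\ge(1-\varepsilon)^N2^{N-1}/(L+W)$.*

**Proof:** If $\int_{-W}^L\rho\ge2^N$, the first incumbent already earns the claimed amount, and later incumbents are no worse. We may therefore assume that
$$|\{x\ge-W:\rho(x)\ge e^{-s}\}|\le2^Ne^s\qquad\text{for all } s. \tag{2}$$

Let $V_j(y)$ be the expected final value of $\rho$ when the incumbent is $y$ and steps $j,\dots,1$ remain. Put
$$I_j=[x^*-s_j,\,x^*]\subset[-W,L],\qquad G_j=\int_{I_j}V_j(y)\,dy.$$
Since $V_0=\rho$, (1) gives $G_0\ge1-\varepsilon$. We claim that $G_j\ge2(1-\varepsilon)G_{j-1}$.

Let $B=\{x\ge-W:\rho(x)\ge e^{-s_{j-1}}\}$. Then $I_{j-1}\subset B$ by (1), and $|B|\le\varepsilon w_j$ by (2). The quantity $G_j$ is an integral, with density $1/w_j$, over incumbents $y\in I_j$ and challengers $y'\in[y,y+w_j]$. The integrand is $V_{j-1}$ at the better of the two points. Consider two disjoint sets of pairs.

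* If $y\in I_{j-1}$ and $y'\notin B$, the incumbent wins. For each such $y$, at least a fraction $1-\varepsilon$ of the challengers lie outside $B$. These pairs contribute at least $(1-\varepsilon)G_{j-1}$.
* If $y'\in I_{j-1}$ and $y\notin B$, the challenger wins. For each such $y'$, the whole interval $[y'-w_j,y']$ lies in $I_j$, and at least a fraction $1-\varepsilon$ of it lies outside $B$. These pairs also contribute at least $(1-\varepsilon)G_{j-1}$.

This proves the claim. Finally, $\mathbb E\rho(X)\ge G_{N-1}/(L+W)$. □

We turn to the adversary. Markets with a single valuation are not hard enough, since bisection gains a factor $2^N$ against them. We use an equal-revenue market with a random support and a random revenue level, in which one group of customers values the product more than the pattern suggests.

**Proposition 3.3** *For fixed $N\ge1$ and $H\to\infty$, $\ c_{\rm adapt}\le(2^{N-1}+o(1))/L$ and $c_{\rm rand}\le(N+o(1))/L$.*

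**Proof:** In this proof and the appendix, $x$ denotes an integer *site*, which stands for the log price $x/L$. Take $L$ large and set
$$K=\lfloor L^2\rfloor,\quad A=\lceil L^{7/4}\rceil,\quad \Delta=\lceil L^{5/3}\rceil,\quad h=\lceil2L\ln L\rceil,\quad q=L^{-3/2},\quad\theta=1-q.$$
Then $qh\to0$, $h+\Delta=o(A)$, $A=o(K)$ and $\theta^\Delta=o(1/L)$.

*The random market.* Draw the following independently:

* a set $S\subset\mathbb Z$ that contains each integer independently with probability $q$;
* a level $\ell$, uniform on $\{0,\dots,A-1\}$;
* a peak $z$, uniform on $\{A+h,\dots,K\}$.

Let $T(x)$ be the first point of $S$ at or after $x$, and define
$$T_z(x)=\begin{cases}\min\{T(x),\,z-h\},&x\le z,\\ T(x),&x>z,\end{cases}\qquad\quad y(x)=\ell-T_z(x).$$
The function $y$ is nonincreasing. Valuations are supported on the prices $e^{x/L}$, $0\le x\le K$, with
$$D(x/L)=\min\{1,e^{y(x)/L}\}\qquad(1\le x\le K).$$

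The revenue at site $z$ is $e^{(\ell+h)/L}$. At any site, either $x+y(x)\le\ell$, or $x\le z$ and $x+y(x)=\ell+h-(z-x)$. Since $e^{-h/L}\le L^{-2}$,
$$\rho(x/L)\le L^{-2}+e^{-(z-x)/L}\,\mathbf 1\{x\le z\}\qquad(0\le x\le K). \tag{3}$$

Rounding a price up to a site leaves its demand unchanged. We may therefore assume that the seller tests $N$ distinct sites and finally charges a site. We help her by revealing $y(x)$ itself at each test.

*A bound on likelihoods.* A *record* $\tau$ consists of sites $x_1<\dots<x_n$, with $n\ge1$, and integer answers $y_1\ge\dots\ge y_n$. Set $x_{n+1}=\infty$ and $y_{n+1}=-\infty$, and define
$$m=\max_j(x_j+y_j),\qquad t_j=m-y_j\ \ (\ge x_j).$$
Thus $m$ measures the best revenue seen, and $t_j$ is what $T_z(x_j)$ would be if the level were $m$. Let
$$\Phi(\tau)=\frac1q\prod_{j=1}^n\varphi_j,\qquad
\varphi_j=\begin{cases}\theta^{\,x_{j+1}-x_j},&y_j=y_{j+1},\\ q\,\theta^{\,t_j-x_j}\,\mathbf 1\{t_j<x_{j+1}+h\},&y_j>y_{j+1}.\end{cases}$$
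A record with one test has $\Phi=1$. Write $\mathbb P(\tau\mid z)$ for the probability, given $z$, that $y(x_j)=y_j$ for all $j$. We use two lemmas, which are proved in the appendix.

**Lemma 3.1** *For every record $\tau$ with $n$ tests and every $z$, $\ \mathbb P(\tau\mid z)\le\theta^{-nh}\Phi(\tau)/A$.*

**Lemma 3.2** *(a) Fix a record $\tau$ and an untested site $x$. The sum of $\Phi$ over all records that extend $\tau$ by an answer at $x$ is at most $(2+qh)\Phi(\tau)$.*

*(b) Fix $N$ sites and an integer $m$. The sum of $\Phi$ over all records on these sites with that value of $m$ is at most $N(1+qh)^{N-1}$.*

*Conclusion.* Fix the seller's random draws, and let $x$ be the site she tests first. Call a run *typical* if $x+y(x)\ge-\Delta$. An atypical run requires $T(x)-x>\Delta$, so it has probability at most $\theta^\Delta$. Also, $x'+y(x')<A+h$ at every site $x'$.

Let $\mathcal T$ be the set of final records of typical runs. On $\mathcal T$, the first answer and the value of $m$ each take at most $A+h+\Delta$ values. Lemma 3.2 therefore gives
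$$\sum_{\tau\in\mathcal T}\Phi(\tau)\le(A+h+\Delta)\times\begin{cases}(2+qh)^{N-1}&\text{for adaptive tests,}\\ N(1+qh)^{N-1}&\text{for non-adaptive tests.}\end{cases} \tag{4}$$

Let $\hat x(\tau)$ be the site charged after the record $\tau$. By (3) and Lemma 3.1,
$$\mathbb E\rho(X)\le L^{-2}+\theta^\Delta+\frac{\theta^{-Nh}}{A\,(K-A-h+1)}\sum_{\tau\in\mathcal T}\Phi(\tau)\sum_{z\ge\hat x(\tau)}e^{-(z-\hat x(\tau))/L}.$$
The inner sum is at most $1/(1-e^{-1/L})\sim L$. Moreover, $K-A-h+1\sim L^2$ and $\theta^{-Nh}\to1$. Substituting (4) proves both bounds. □

Letting $H\to\infty$ and then $\varepsilon\to0$ in Proposition 3.2 completes the proof of Theorem 3.1.

### 3.3 Discussion and numerical results

Randomization and adaptivity are complements. In the limit of Theorem 3.1, adaptivity alone gains nothing, randomization alone gives a linear gain, and the two together give an exponential one. Adaptivity starts to matter at the third test.

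The advantage of randomization is already visible at finite ranges. Table 1 evaluates Theorem 2.1(a) and Proposition 3.1 at $H=10^4$, where the ratio without tests is $0.098$. With two or three tests, the shifted grid beats every deterministic design, adaptive or not.

**Table 1:** Bounds on the competitive ratio for $H=10^4$, rounded outward.

| $N$ | $c_{\rm det}$ | $c_{\rm rand}$ |
|---|---|---|
| 1 | [0.101, 0.128] | [0.108, 0.215] |
| 2 | [0.112, 0.170] | [0.214, 0.311] |
| 3 | [0.130, 0.273] | [0.310, 0.391] |

## 4 Learning with a Growing Number of Tests

### 4.1 Arbitrary budgets

Each step of the climbing policy is roughly the logarithm of the one before, so a given price range has room for only a few of them. Further tests must be shared among the scales that are available. The next theorem shows that this limitation applies to every policy. If $L\le eN$, then $e^{-e}\le c_{\rm adapt}\le1$ by Theorem 2.1(b), so we consider $L>eN$.

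**Theorem 4.1** *Let $N\ge1$ and $L>eN$. Define $L_0=L$ and $L_{j+1}=\ln(L_j/N)$, and let $k$ be the first index with $L_k\le eN$. There is an absolute constant $C$ such that*
$$C^{-k}\binom{N+k}{k}\frac{L_k}{L}\ \le\ c_{\rm adapt}\ \le\ 6^k\binom{N+k}{k}\frac{L_k}{L}.$$

Note that $1\le k\le\log^*L$ and $L_k>1$. For each fixed $k$ the bounds match up to a constant. The first two cases are
$$c_{\rm adapt}=\Theta\Big(\frac NL\ln\frac LN\Big)\quad(k=1),\qquad c_{\rm adapt}=\Theta\Big(\frac{N^2}L\ln\frac{\ln(L/N)}N\Big)\quad(k=2).$$
The upper bound also gives $Lc_{\rm adapt}=e^{o(N)}$ when $N\to\infty$ and $\log^*L=o(N)$. This is why an exponential gain requires a tower-sized range.

For the lower bound we use a zooming step. Say that $n$ tests *secure $\gamma$ on windows of length $w$* if some rule has the following property: given any $a$ with $x^*\in[a,a+w]$, it makes $n$ tests, and the largest value of $\rho$ among them has expectation at least $\gamma$. By (1), $n$ equally spaced tests secure $e^{-w/n}$.

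**Lemma 4.1** *Suppose that $n$ tests secure $\gamma$ on windows of length $t$. Then for every $m\ge1$, $w>0$ and $\alpha\in(0,1)$, $m+n$ tests secure*
$$\min\Big\{(1-e^{-\alpha})e^{-t},\ \ (1-\alpha)\frac{mt\gamma}{w+t}\Big\}$$
*on windows of length $w$.*

**Proof:** Test $m$ independent uniform points of $[a-t,a+w]$. Let $y$ be the best of them, and apply the given rule to $[y,y+t]$. Let $\beta$ be the probability that one uniform point has $\rho\ge e^{-t}$.

If $m\beta\ge\alpha$, some test has $\rho\ge e^{-t}$ with probability at least $1-e^{-\alpha}$. This gives the first term.

If $m\beta<\alpha$, consider the event that test $i$ lies in $[x^*-t,x^*]$ and all the others have $\rho<e^{-t}$. Its probability is at least $(1-\alpha)t/(w+t)$. By (1), these $m$ events are disjoint, and on each of them $x^*\in[y,y+t]$. This gives the second term. □

**Proof of Theorem 4.1:** *Lower bound.* If $N\le k$, then $\binom{N+k}kL_k\le(4e)^k$, and skimming alone gives $1/(1+L)\ge1/(2L)$. So assume $N>k$, and let $m=\lfloor N/(k+1)\rfloor\ge N/(4k)$.

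On windows of length $L_k$, $m$ tests secure $\gamma_k=e^{-L_k/m}\ge e^{-4ek}$. Suppose that $\gamma_{j+1}$ is secured on windows of length $L_{j+1}$, and hence on shorter ones. Apply Lemma 4.1 with $\alpha=1/2$, $t=L_{j+1}/2$ and $w=L_j=Ne^{2t}\ge t$. With $m$ more tests we secure
$$\min\{e^{-t}/3,\ mt\gamma_{j+1}/(4w)\}.$$
The second term is at most $te^{-2t}/4$, so it is the smaller. We may thus take $\gamma_j=mL_{j+1}\gamma_{j+1}/(8L_j)$. Using $(k+1)m\le N$ tests in all, we obtain
$$c_{\rm adapt}\ge\gamma_0\ge e^{-4ek}(m/8)^kL_k/L.$$
Since $\binom{N+k}k\le(2eN/k)^k\le(8em)^k$, the lower bound follows.

*Upper bound.* For $j=k,\dots,0$ we construct a random market with log range $[0,L_j]$, together with numbers $u_j(n)$ such that every policy with $n$ tests earns at most $u_j(n)$ against it. For $j=k$, take any market and $u_k(n)=1$.

For $j<k$, let $w=L_{j+1}$ and $M=\lfloor L_j/(2w)\rfloor$. Since $w\le\ln L_j\le L_j/2$, we have $M\ge L_j/(4w)$. Choose uniformly one of $M$ disjoint cells $(a,a+2w]$ in $[0,L_j]$. Independently draw a market $D'$ from level $j+1$, with revenue $R'$ and normalized revenue $\rho'$. Set
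$$D(x)=\max\{e^{-x},\ e^{-a}D'(x-a-w)\},\qquad 0\le x\le L_j.$$
Outside the chosen cell this is the equal-revenue market. Also $R(x)=\max\{1,e^wR'(x-a-w)\}$, so
$$\rho(x)\le e^{-w}+\rho'(x-a-w)\,\mathbf 1\{a<x\le a+2w\}.$$

Take a policy with $n$ tests and fix its random draws. List its tests, followed by its final price, in the equal-revenue market. For $i=1,\dots,n+1$, consider the event that entry $i$ is the first one in the chosen cell. This event has probability at most $1/M$ and is independent of $D'$. Given $a$, the remainder of the policy is then a policy for $D'$ with at most $n+1-i$ tests. If none of these events occurs, the final price misses the cell. We may therefore take
$$u_j(n)=e^{-w}+\frac1M\sum_{i=0}^nu_{j+1}(i).$$

Since $e^{-w}=N/L_j$, the numbers $U_j(n)=L_ju_j(n)$ satisfy $U_j(n)\le N+4\sum_{i\le n}U_{j+1}(i)$ and $U_k(n)=L_k$. Iterating with the identity $\sum_{i\le n}\binom{i+r}r=\binom{n+r+1}{r+1}$ gives
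$$U_0(N)\le4^k\binom{N+k}kL_k+N\sum_{r=0}^{k-1}4^r\binom{N+r}r.$$
For $r<k$ we have $N\binom{N+r}r\le(r+1)\binom{N+r+1}{r+1}\le k\binom{N+k}k$. As $L_k>1$,
$$U_0(N)\le4^k\Big(1+\frac k3\Big)\binom{N+k}kL_k\le6^k\binom{N+k}kL_k.\qquad\square$$

### 4.2 Large budgets

When tests are plentiful, one level of zooming is enough, and the constants can again be found. Define
$$\chi(\delta)=\max_{0\le s\le1}(1-s)(1-e^{-s\delta}).$$

**Theorem 4.2** *Let $N\to\infty$, with $H$ allowed to depend on $N$, and put $\delta=L/N$.*

*(a) If $\delta$ stays bounded, then*
$$1-c_{\rm det}\sim1-e^{-\delta},\qquad 1-c_{\rm rand}\sim1-\psi(\delta),\qquad 1-c_{\rm adapt}\sim\chi(\delta).$$

*(b) If $\delta\to\infty$ and $\ln\delta=o(N)$, then $c_{\rm rand}\sim1/\delta$ and $c_{\rm adapt}\sim(\ln\delta)/\delta$.*

**Proof:** Note that $1-\psi(\delta)=\int_0^1(1-e^{-s\delta})\,ds$. Each of the three functions $f$ on the right in (a) is therefore increasing and satisfies $f(\lambda\delta)\le\lambda f(\delta)$ for $\lambda\ge1$. Hence $\delta'\sim\delta$ implies $f(\delta')\sim f(\delta)$. The statements about $c_{\rm rand}$ now follow from Proposition 3.1. The statement about $c_{\rm det}$ follows from Theorem 2.1(b) with $g=L/(n+\sqrt n)$.

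*Upper bounds on $c_{\rm adapt}$.* Put a bump on one of $\lfloor L/g\rfloor$ disjoint cells of length $g$, chosen uniformly. Until the policy enters that cell, it behaves as it does in the equal-revenue market. There its tests and final price visit at most $N+1$ cells. Thus
$$c_{\rm adapt}\le e^{-g}+(1-e^{-g})\frac{N+1}{\lfloor L/g\rfloor}. \tag{5}$$
For (b), take $g=\ln\delta$. For (a), take $g=s\delta$, where $s$ attains $\chi(\delta)$. We have $0<s\le1/2$, because $(1-e^{-s\delta})/s$ is decreasing in $s$. Since $\lfloor L/g\rfloor\ge(N-1)/s$, (5) gives $1-c_{\rm adapt}\ge(1-o(1))\chi(\delta)$.

*Lower bound in (b).* Apply Lemma 4.1 with
$$w=L,\quad t=\ln\delta-3\ln\ln\delta,\quad \alpha=1/\ln\delta,\quad n=\lceil\sqrt{Nt}\,\rceil,\quad m=N-n,\quad\gamma=e^{-t/n}.$$
Here $m\sim N$ and $\gamma\to1$. The two terms of the lemma are asymptotic to $(\ln\delta)^2/\delta$ and $(\ln\delta)/\delta$.

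*Lower bound in (a).* Let $m_1=\lceil N^{2/3}\rceil$, $J=\lceil N^{1/3}\rceil$, $m_2=N-m_1-(\lfloor\sqrt N\rfloor+1)J$ and $\delta'=L/m_2\sim\delta$. The seller proceeds in three phases.

1. She tests $m_1$ independent uniform points of $[0,L]$. Let $e^{-g}$ be the largest value of $\rho$ among them, and let $B=\{x\in[0,L]:\rho(x)>e^{-g}\}$. She can tell whether a tested point is in $B$ by comparing revenues.
2. She tests a randomly shifted grid of $m_2$ points with spacing $\delta'$.
3. If at most $\sqrt N$ grid points lie in $B$, she places $J$ equally spaced tests in $[y,y+\delta']$ for each such point $y$, and for $y=0$.

She then charges the best of the tested points and $0$.

By symmetry, one further uniform point would be strictly better than all those of phase 1 with probability at most $1/(m_1+1)$. So $\mathbb E|B|\le L/(m_1+1)$, and the expected number of grid points in $B$ is at most $N^{1/3}$. Phase 3 is therefore skipped with probability at most $N^{-1/6}$. Even then, the grid keeps the loss $1-\rho(X)$ at most $\delta'$.

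As in Proposition 3.1, let $V$ be the distance from $x^*$ down to the shifted lattice. It is uniform on $[0,\delta')$ and independent of $g$. If $V<g$, then by (1) the point $x^*-V$ is either negative or in $B$. In both cases phase 3, if it is run, reduces the loss to at most $\delta'/J$. If $V\ge g$, the loss is at most $1-e^{-g}$. Hence
$$1-\mathbb E\rho(X)\le\mathbb E\big[(1-g/\delta')^+(1-e^{-g})\big]+\delta'\big(J^{-1}+N^{-1/6}\big)\le\chi(\delta')+o(\delta).$$
Finally, $\chi(\delta)\ge(1-e^{-\delta/2})/2$, which is of order $\delta$ when $\delta$ is bounded. □

As $\delta\to0$, the three losses in (a) are asymptotic to $\delta$, $\delta/2$ and $\delta/4$. For fixed $H$ and $\varepsilon\to0$, the numbers of tests needed for a ratio of $1-\varepsilon$ are therefore asymptotic to $L/\varepsilon$, $L/(2\varepsilon)$ and $L/(4\varepsilon)$. Randomization halves the testing budget, and adaptivity halves it again.

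## 5 Appendix

**Proof of Lemma 3.1:** We may assume that $\mathbb P(\tau\mid z)>0$. Divide the tests into $b\le n$ consecutive blocks of equal answers. For block $i$, let $a_i$ be its first site and $\bar t_i$ the common value of $t_j$ on it. Put $a_{b+1}=\infty$ and
$$\Psi=q^{b-1}\theta^{\sum_i(\bar t_i-a_i)}.$$
This is $\Phi(\tau)$ without its indicators.

Condition on $\ell$ and write $u=\ell-m$. The record occurs exactly when $T_z=\bar t_i+u$ on block $i$, for every $i$. Call $u$ *feasible* if this event has positive probability. Call block $i$ *planted* if $\bar t_i+u=z-h$. On a block that is not planted, $T_z=T$. We need three facts about feasible values of $u$.

First, $T_z\le z-h$ up to site $z$, and $T_z>z$ after it. Let $i^*$ be the last block that contains a site at or before $z$, and let $u^*=z-h-\bar t_{i^*}$. If there is no such block, let $u^*=\infty$. Then $u\le u^*$. No block is planted when $u<u^*$, and only block $i^*$ is planted when $u=u^*$.

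Second, at a test attaining $m$ we have $t_j=x_j$, so $T_z(x_j)=x_j+u$. Since $T_z(x)\ge x-h$ and $T(x)\ge x$, it follows that $u\ge-h$, and that $u\ge0$ when $u<u^*$.

Third, $\bar t_i+u<a_{i+1}$ for every $i$. For a planted block this holds because $a_{i+1}>z$. For any other block, $\bar t_i+u\in S$. If $a_{i+1}\le\bar t_i+u$, then $T_z(a_{i+1})\le\bar t_i+u<\bar t_{i+1}+u$, which is a contradiction.

The last two facts give $\bar t_i<a_{i+1}+h$ for all $i$, so $\Phi(\tau)=\Psi$. The third also shows that the integer intervals $[a_i,\bar t_i+u]$ are disjoint.

A block that is not planted requires $S$ to miss $[a_i,\bar t_i+u)$ and to contain $\bar t_i+u$. This has probability $q\theta^{\bar t_i+u-a_i}$. A planted block requires $S$ to miss $[a_i,\bar t_i+u)$. This has probability at most $\theta^{\bar t_i+u-a_i}$, also when the interval is empty. By independence, the conditional probability of the record is at most $q\theta^{bu}\Psi$ for $0\le u<u^*$, and at most $\theta^{bu^*}\Psi$ for $u=u^*$.

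If $u^*\ge0$, these bounds sum to at most
$$\Psi\Big(\sum_{0\le u<u^*}q\theta^u+\theta^{u^*}\Big)=\Psi,$$
where $\theta^\infty=0$. If $u^*<0$, the only feasible value is $u^*\ge-h$, and the bound is at most $\theta^{-nh}\Psi$. Each value of $\ell$ has probability at most $1/A$, which proves the lemma. □

**Proof of Lemma 3.2:** Both parts use the following inequality, valid for $r\in\{1,2,\dots\}\cup\{\infty\}$:
$$\theta^r+\sum_{0\le i<r+h}q\theta^i=1+\theta^r(1-\theta^h)\le1+qh. \tag{6}$$

(a) Let $x_j<x<x_{j+1}$, with the conventions $x_0=-\infty$ and $y_0=\infty$. If $y_j=y_{j+1}$, the answer at $x$ is forced and $\Phi$ does not change.

Suppose that $y_j>y_{j+1}$, and put $r=x_{j+1}-x$ and $d=x+y_j-m$. Adding a test cannot lower $m$ or any $t_i$, and it cannot move the first site of a block to the right. So the existing indicator conditions can only become stricter. There are four kinds of answer $y$. For each we give a factor $f$ such that the new value of $\Phi$ is at most $f\,\Phi(\tau)$.

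1. *$y=y_{j+1}$, where $j<n$.* Then $m$ is unchanged, and the new site contributes $f=\theta^r$.
2. *$y_{j+1}<y<y_j$ and $x+y=m-i$ with $i\ge0$.* Then $m$ is unchanged, and the new site contributes $f=q\theta^i\,\mathbf 1\{i<r+h\}$.
3. *$y_{j+1}<y<y_j$ and $x+y=m+u$ with $1\le u<d$.* The new site contributes $q$. Every old $t_i$ rises by $u$, which multiplies the factor of the old last site by at most $\theta^u$ and increases no factor. So $f=q\theta^u$.
4. *$y=y_j$, where $j\ge1$.* Every old $t_i$ rises by $d^+=\max\{d,0\}$. The factors of $x_j$ and $x$ have product $q\theta^{t_j+d^+-x_j}\mathbf 1\{t_j+d^+<x_{j+1}+h\}$, which is at most $\theta^{d^+}\varphi_j$. No other factor increases, so $f=\theta^{d^+}$.

By (6), the factors of the first two kinds sum to at most $1+qh$. Those of the last two kinds sum to $1$ if $d\le0$, and to at most $\sum_{1\le u<d}q\theta^u+\theta^d=\theta$ if $d\ge1$. The total is at most $2+qh$.

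(b) Given the sites and $m$, a record is determined by $t_1\le\dots\le t_N$. These satisfy $t_j\ge x_j$ for all $j$, with equality for at least one index $i$. Fix such an index. If $i<N$, then $t_{i+1}\ge x_{i+1}>t_i$. So in all cases $y_i>y_{i+1}$ and $\varphi_i=q$, which cancels the prefactor $1/q$.

For $j\ne i$ and any value of $t_{j+1}$, the sum of $\varphi_j$ over $t_j$ is at most $1+qh$, by (6) with $r=x_{j+1}-x_j$. Summing successively over $t_1,t_2,\dots,t_N$ gives at most $(1+qh)^{N-1}$. There are $N$ choices of $i$, which proves (b). □
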